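\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\G{\mathcal{G}}
\def\ud{\mathrm{d}}
\def\TV{\mathrm{TV}}

\begin{document}

\title{Selling before an Unknown Default: Sharp Minimax Bounds for the Distribution Builder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sale of an asset with one-dimensional diffusion price in the \textit{distribution builder} framework when the seller does not know what triggers default. Jin and Sturm characterized the distributions attainable before ruin at a known barrier. We determine how far this knowledge can be dispensed with. Suppose that the asset may also become worthless at an arbitrary stopping time, and that the seller knows only that an informed seller could still attain her target. For every atomless attainable target, the best worst-case $f$-divergence over randomized selling rules is a constant that depends on neither the diffusion nor the target. It is $1/e$ in total variation, $-\ln(1-\beta)$ for the R\'enyi divergence of order $\beta\in(0,1)$, and infinite for superlinear $f$. Moreover, for every target without mass at zero, one random pair of stop-loss and take-profit orders comes within $1/e$ of the informed seller in total variation, for all default times simultaneously. Continuity of the price matters: over finite discrete-time models the sharp total variation constant for attainable targets is $1/2$.
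\end{abstract}

\section{Introduction}

We consider the problem of selling an asset whose default the seller cannot foresee. In the \textit{distribution builder} approach of Sharpe, Goldstein and Blythe \cite{SGB00}, an investor names the payoff distribution she wants instead of a utility function. Carr and Sturm \cite{CS26} applied this to the timing of a sale, where it leads to the Skorokhod embedding problem. Jin and Sturm \cite{JS26} added default by absorbing the price at zero. They characterize the targets that can be reached before ruin (their Problem A). They also replace infeasible or inefficient targets by the closest suitable ones in an extended $f$-divergence (their Problems B and C).

These results use exact knowledge of the default barrier. In credit risk this knowledge is often regarded as unavailable: the firm value is observed with noise in Duffie and Lando \cite{DL01}, and the barrier may be unobserved in Giesecke \cite{Gie06}. The embedding literature treats specific constraints. Ankirchner, Hobson and Strack \cite{AHS15} study a given deadline. Perkins \cite{Per86} and Cox and Hobson \cite{CH04} minimize, among exact embeddings, the probability of falling to each fixed level. We know of no earlier bound for a seller who faces an arbitrary unknown default time.

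We therefore compare an \textit{informed} seller, who knows the default mechanism, with a \textit{blind} seller, who sees only the price and may randomize. Two questions continue the list in \cite{JS26}.
\begin{itemize}
\item[\textbf{D.}] If the informed seller can attain the target, how close to it can the blind seller be sure to come?
\item[\textbf{E.}] Without this guarantee, how much further from the target than the informed seller must she be prepared to end up?
\end{itemize}

For atomless attainable targets we solve \textbf{Problem D} exactly, for every diffusion in the class of \cite{JS26} and every extended $f$-divergence (Theorem~\ref{thm:D}). The lower bound holds even if the blind seller knows the law of the default time. In total variation, the answer to \textbf{Problem E} is at most $1/e$ for every target without mass at zero, with equality for atomless attainable targets (Theorem~\ref{thm:E}). In the worst case over targets, a constant barrier at a hidden random level already forces the error $1/e$ (Proposition~\ref{prop:lower}).

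The best rule in total variation is not an embedding of the target. For atomless attainable targets, no exact embedding guarantees an error below $1/2$. If the scaled mean is also zero, the Az\'ema--Yor rule used in \cite{JS26} has worst-case error $1$.

Several ingredients are classical. Our orders are placed at the ends of the nested intervals of Skorokhod's original embedding \cite{Sko65}; see \cite{Obl04}, and \cite{Pin09} for laws with atoms. Logarithmic randomization and the constants $1/e$ and $1-1/e$ are familiar from robust pricing \cite{BS08} and online matching \cite{KVV90}. The new step is Proposition~\ref{prop:key}. It shows that Skorokhod's intervals are left before default, \textit{at each end separately}, with a probability that is bounded below uniformly over all default times compatible with the target.

Section~\ref{sec:embed} sets up the model and proves this estimate. Section~\ref{sec:opt} solves the two problems. Section~\ref{sec:ex} computes the constants and gives counterexamples, including the sharp constant for finite models with jumps. Section~\ref{sec:conc} concludes, and the appendix constructs the intervals.

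\section{Embedding of a measure before an unknown default}\label{sec:embed}

As in \cite{JS26}, let $R$ be a non-explosive diffusion on $(\ell,\rho)$, with $\ell<0<r_0<\rho\le\infty$, given by
\[
\ud R_t=a(R_t)\,\ud t+\sigma(R_t)\,\ud B_t,\qquad R_0=r_0 .
\]
We assume that $\sigma^2>0$ and that $1/\sigma^2$ and $|a|/\sigma^2$ are locally integrable. Let $S$ be the scale function, normalized by $S(r_0)=0$, and let $\tau_0:=\inf\{t\ge0:R_t\le0\}$. Note that $S(0)$ is finite, while $S(\rho):=S(\rho-)$ may be infinite.

A \textit{target} is a probability measure $\mu$ on $(0,\rho)$ for which $S$ is integrable. In particular, targets have no mass at zero. The scaled mean of $\mu$ is $m^\mu:=\int S\,\ud\mu$. By \cite[Theorem 3]{JS26}, $\mu$ is the law of $R_{\tau\wedge\tau_0}$ for an almost surely finite stopping time $\tau$ if and only if
\[
m^\mu=0,\qquad\text{or}\qquad m^\mu<0\ \text{ and }\ S(\rho)=\infty .
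\]
We call such targets \textit{attainable}.

\begin{definition}
A \textup{scenario} consists of a filtration $(\G_t)$ and a $(\G_t)$-stopping time $\zeta\in[0,\infty]$. The filtration satisfies the usual conditions, $R$ is adapted to it, and $S(R)$ is a $(\G_t)$-local martingale. A sale at time $\tau\in[0,\infty]$ pays
\[
Z_\tau:=\begin{cases}R_\tau,&\tau\le\zeta\text{ and }\tau<\tau_0,\\ 0,&\text{otherwise,}\end{cases}
\]
and $\nu_\tau$ denotes the law of $Z_\tau$.

An \textup{informed rule} is a $(\G_t)$-stopping time. The scenario is \textup{compatible} with $\mu$ if $\nu_{\tau'}=\mu$ for some informed rule $\tau'$.

A \textup{blind rule} is a stopping time $\tau=\tau(R,U)$ of the filtration generated by $R$ and a uniform variable $U$ that is independent of $\G_\infty$. The same functional is used in every scenario.
\end{definition}

The model of \cite{JS26} is the case $\zeta=\infty$. Other scenarios include deadlines, moving or random barriers, drawdown covenants, and default at a price-dependent intensity.

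A \textit{bracket} is an interval $(b^-,b^+)$ with $0\le b^-<r_0<b^+\le\rho$. Think of a stop-loss order at $b^-$ and a take-profit order at $b^+$. On $[b^-,b^+]$ define
\[
h^+(x):=\frac{S(x)-S(b^-)}{S(b^+)-S(b^-)},\qquad h^-:=1-h^+,
\]
with $h^+:=0$ if $S(b^+)=\infty$. Put $p^\pm:=h^\pm(r_0)$. The \textit{exit law} is $\pi:=p^-\delta_{b^-}+p^+\delta_{b^+}$.

Let $H$ be the first exit time of $R$ from the bracket. Let $E^-$ be the event that $R$ exits at $b^-$, and let $E^+$ be its complement. In every scenario $h^\pm(R_{t\wedge H})$ is a bounded martingale, and by the standard exit behavior of diffusions its limit is $1_{E^\pm}$.

We also allow the degenerate bracket $b^-=b^+=r_0$, for which $H=0$ and $\pi=\delta_{r_0}$. The following form of Skorokhod's decomposition is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:br}
For every target $\mu$ there are brackets $(b_v^-,b_v^+)$, $v\in(0,1)$, increasing in $v$, whose exit laws $\pi_v$ have the following properties.
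\begin{itemize}
\item[\textup{(i)}] On $(0,\rho)$ we have $\int_0^1\pi_v\,\ud v\le\mu$. If $\mu$ is attainable, then $\int_0^1\pi_v\,\ud v=\mu$.
\item[\textup{(ii)}] For every $v$, on the open interval $(b_v^-,b_v^+)$ we have $\mu\le\int_0^v\pi_u\,\ud u$.
\end{itemize}
\end{lemma}

We fix these brackets and write $H_v$, $h_v^\pm$, $p_v^\pm$ and $E_v^\pm$ accordingly. They depend only on $\mu$ and $S$. In a given scenario, let $\gamma_v$ be the restriction of $\nu_{H_v}$ to $(0,\rho)$. It describes the sales that bracket $v$ completes before default.

We write $\nu\wedge\mu$ for the largest measure below both $\nu$ and $\mu$, and $\|\cdot\|$ for total mass. For probability measures, $|\nu-\mu|_\TV=1-\|\nu\wedge\mu\|$.

\begin{proposition}\label{prop:key}
Fix a target $\mu$, a scenario and an informed rule $\tau'$, and let $\varepsilon:=|\nu_{\tau'}-\mu|_\TV$. Then
\begin{equation}\label{eq:key}
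\bigl\|\gamma_v\wedge(1-v)\pi_v\bigr\|\ \ge\ 1-v-\varepsilon,\qquad v\in(0,1).
\end{equation}
In particular, $\gamma_v\ge(1-v)\pi_v$ in every compatible scenario.
\end{proposition}

\begin{proof}
A degenerate bracket has $\gamma_v=\pi_v$, so we may assume that bracket $v$ is not degenerate. We first claim that
\begin{equation}\label{eq:bal}
\int_{(b_v^-,b_v^+)}h_v^\pm\,\ud\mu\ \le\ v\,p_v^\pm .
\end{equation}
Let $u\le v$. The law $\pi_u$ is carried by $[b_v^-,b_v^+]$. If $S(b_v^+)<\infty$, then $\int S\,\ud\pi_u=0$ and $h_v^\pm$ is an affine function of $S$. If $S(b_v^+)=\infty$, then $h_v^\pm$ is constant. In both cases $\int h_v^\pm\,\ud\pi_u=p_v^\pm$, so \eqref{eq:bal} follows from Lemma~\ref{lem:br}(ii).

Next we single out the part of the informed sale that is on target. Choose a density $w$ of $\nu_{\tau'}\wedge\mu$ with respect to $\nu_{\tau'}$ such that $0\le w\le1$ and $w(0)=0$. This is possible because $\mu(\{0\})=0$. The variable $W:=w(Z_{\tau'})$ is $\G_{\tau'}$-measurable and satisfies
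\[
\E[W]=1-\varepsilon,\qquad \E\bigl[W\psi(Z_{\tau'})\bigr]\le\int\psi\,\ud\mu\quad\text{for all Borel }\psi\ge0 .
\]
On $\{W>0\}$ we have $\tau'\le\zeta$, $\tau'<\tau_0$ and $Z_{\tau'}=R_{\tau'}$.

Put $d^\pm:=\E[1-W;E_v^\pm]\ge0$, so that $d^++d^-=\varepsilon$. Then
\[
p_v^\pm-d^\pm=\E\bigl[W;E_v^\pm,\,H_v\le\tau'\bigr]+\E\bigl[W;E_v^\pm,\,\tau'<H_v\bigr].
\]
If $W>0$ and $H_v\le\tau'$, then $H_v\le\zeta$ and $H_v<\tau_0$. Hence the first term is at most $\gamma_v(\{b_v^\pm\})$. By optional sampling and \eqref{eq:bal}, the second term equals
\[
\E\bigl[W\,h_v^\pm(R_{\tau'});\,\tau'<H_v\bigr]\le\int_{(b_v^-,b_v^+)}h_v^\pm\,\ud\mu\le v\,p_v^\pm .
\]
Therefore
\[
\min\bigl\{\gamma_v(\{b_v^\pm\}),\,(1-v)p_v^\pm\bigr\}\ge(1-v)p_v^\pm-d^\pm .
\]
Adding the two inequalities gives \eqref{eq:key}. If $\varepsilon=0$, the measure in \eqref{eq:key} has the full mass of $(1-v)\pi_v$, which proves the last statement.
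\end{proof}

For a probability density $g$ on $(0,1)$, the \textit{bracket rule} $\tau_g$ uses $U$ to draw $V$ with density $g$ and sells at $H_V$. This rule is blind. Since $V$ is independent of $\G_\infty$,
\begin{equation}\label{eq:mix}
\nu_{\tau_g}\ \ge\ \int_0^1 g(v)\,\gamma_v\,\ud v .
\end{equation}
The choice $g\equiv1$ is Skorokhod's embedding. The construction in the appendix shows that $\tau_g$ is almost surely finite unless $m^\mu<0$ and $S(\rho)<\infty$.

\section{Minimax optimality under extended $f$-divergence}\label{sec:opt}

Let $f\ge0$ be convex on $(0,\infty)$ with $f(1)=0$. Put $f(0):=f(0+)$ and $\alpha:=f'(\infty)\in[0,\infty]$. For a probability measure with Lebesgue decomposition $\nu=\theta\mu+\nu^\perp$, the extended $f$-divergence of \cite{JS26} is
\[
D_f(\nu\,\Vert\,\mu):=\int f(\theta)\,\ud\mu+\alpha\|\nu^\perp\|,
\]
with $\infty\cdot0=0$. If $\alpha<\infty$, then $\varphi(x):=f(x)-\alpha(x-1)$ is convex and non-increasing, and
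\begin{equation}\label{eq:phi}
D_f(\nu\,\Vert\,\mu)=\int\varphi(\theta)\,\ud\mu .
\end{equation}
In this case we define
\[
J_f(g):=\int_0^1\varphi\bigl((1-v)g(v)\bigr)\,\ud v,\qquad c_f:=\inf_g J_f(g),
\]
where $g$ ranges over the probability densities on $(0,1)$. If $\alpha=\infty$, we set $c_f:=\infty$.

\medskip\noindent\textbf{Problem D.} Given an attainable target $\mu$, find
\begin{equation}\label{eq:D}
\inf_{\tau\text{ blind}}\ \sup_{\text{compatible scenarios}}D_f(\nu_\tau\,\Vert\,\mu).\tag{D}
\end{equation}

\noindent\textbf{Problem E.} Given any target $\mu$, find
\begin{equation}\label{eq:E}
\inf_{\tau\text{ blind}}\ \sup_{\text{all scenarios}}\Bigl(|\nu_\tau-\mu|_\TV-\inf_{\tau'\text{ informed}}|\nu_{\tau'}-\mu|_\TV\Bigr).\tag{E}
\end{equation}
When $\zeta=\infty$ and $m^\mu>0$, the inner infimum in \eqref{eq:E} is Problem B of \cite{JS26} for the total variation distance.

\subsection{The value for compatible scenarios}

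Let $\mu$ be attainable. Let $V^*$ be a uniform variable on $(0,1)$ independent of $R$, and let $(\G_t)$ be generated by $R$ and $V^*$. The \textit{hidden bracket scenario} has default time $\zeta^*:=H_{V^*}$. Its barrier starts at $b^-_{V^*}$ and is raised to $b^+_{V^*}$ when the price first reaches that level. By Lemma~\ref{lem:br}(i), selling at $\zeta^*$ attains $\mu$, so this scenario is compatible.

\begin{theorem}\label{thm:D}
Let $\mu$ be an attainable target.
\begin{itemize}
\item[\textup{(i)}] If $\alpha<\infty$, then $D_f(\nu_{\tau_g}\,\Vert\,\mu)\le J_f(g)$ for every density $g$ and every compatible scenario.
\item[\textup{(ii)}] If $\mu$ is atomless, then in the hidden bracket scenario every blind rule $\tau$ satisfies $D_f(\nu_\tau\,\Vert\,\mu)\ge c_f$.
\end{itemize}
Hence the value of \eqref{eq:D} is at most $c_f$, and it equals $c_f$ if $\mu$ is atomless.
\end{theorem}

\begin{proof}
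We first prove (i). By \eqref{eq:mix} and Proposition~\ref{prop:key},
\[
\nu_{\tau_g}\ge\int_0^1(1-v)g(v)\,\pi_v\,\ud v .
\]
Let $(Y,X)$ have law $\ud v\,\pi_v(\ud x)$, so that $Y$ is uniform and $X\sim\mu$. The measure on the right has $\mu$-density $x\mapsto\E[(1-Y)g(Y)\mid X=x]$. Since $\varphi$ is non-increasing and convex, \eqref{eq:phi} and Jensen's inequality give
\[
D_f(\nu_{\tau_g}\,\Vert\,\mu)\le\E\Bigl[\varphi\bigl(\E[(1-Y)g(Y)\mid X]\bigr)\Bigr]\le J_f(g).
\]

For (ii), define the \textit{rank} of a price $x\in(0,\rho)$ by
\[
\kappa(x):=\inf\bigl\{v\in(0,1):x\in[b_v^-,b_v^+]\bigr\},\qquad\inf\emptyset:=1 .
\]
Let $\delta$ be the largest mass of an atom of $\mu$. We keep track of it for later use. Lemma~\ref{lem:br} gives $v\le\mu([b_v^-,b_v^+])\le v+2\delta$. Since $\{\kappa<v\}\subseteq[b_v^-,b_v^+]\subseteq\{\kappa\le v\}$, it follows that
\begin{equation}\label{eq:rank}
\mu(\kappa<v)\le v+2\delta,\qquad\mu(\kappa\le v)\ge v .
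\end{equation}
In particular, $\kappa$ is uniform under $\mu$ when $\mu$ is atomless.

Let $\tau$ be a blind rule, and let $\lambda$ be the sub-probability law of $R_\tau$ on $\{\tau<\tau_0\}$. A sale at price $x$ no later than $\zeta^*$ requires $x\in[b^-_{V^*},b^+_{V^*}]$, and hence $V^*\ge\kappa(x)$. As $V^*$ is independent of $(R,U)$,
\begin{equation}\label{eq:dom}
\nu_\tau(\ud x)\le\bigl(1-\kappa(x)\bigr)\lambda(\ud x)\qquad\text{on }(0,\rho).
\end{equation}
Let $k$ be the $\mu$-density of the absolutely continuous part of $\lambda$. Then $\int k\,\ud\mu\le1$, and the corresponding density $\theta$ of $\nu_\tau$ satisfies $\theta\le(1-\kappa)k$.

Now let $\mu$ be atomless. If $\alpha=\infty$, we use that $\kappa>0$ holds $\mu$-almost everywhere. This gives $\int\theta\,\ud\mu<1$, so $\nu_\tau$ has a singular part and the divergence is infinite.

If $\alpha<\infty$, let $g(v)$ be the conditional mean of $k$ under $\mu$ given $\kappa=v$. By monotonicity of $\varphi$ and Jensen's inequality,
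\[
D_f(\nu_\tau\,\Vert\,\mu)\ge\int\varphi\bigl((1-\kappa)k\bigr)\,\ud\mu\ge\int_0^1\varphi\bigl((1-v)g(v)\bigr)\,\ud v .
\]
Here $\int_0^1g\,\ud v\le1$. Enlarging $g$ to a probability density does not increase the last integral, so that integral is at least $c_f$.
\end{proof}

\subsection{The value for arbitrary scenarios}

For total variation we can drop both the attainability of the target and the compatibility of the scenario. We begin with a lower bound that will be used several times.

\begin{lemma}\label{lem:tv}
Let $\nu$ be a probability measure with $\nu\le(1-q)\lambda$ on $(0,\rho)$, where $\|\lambda\|\le1$ and $q:(0,\rho)\to[0,1]$ is Borel. Suppose that for some $w\ge0$ we have $\mu(q<v)\le v+w$ for all $v\in(0,1)$. Then $|\nu-\mu|_\TV\ge1/e-w$.
\end{lemma}

\begin{proof}
Let $\psi(v):=\bigl(1-\frac1{e(1-v)}\bigr)^+$ for $v<1$, and $\psi(1):=0$. For $y\ge0$,
\[
\min\{(1-v)y,\,1\}\le y/e+\psi(v).
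\]
Indeed, the left side minus $y/e$ is largest at $y=0$ or at $y=1/(1-v)$.

The function $\psi$ is non-increasing, with $\psi(0)<1$ and $\int_0^1\psi\,\ud v=1-2/e$. Hence
\[
\int\psi(q)\,\ud\mu=\int_0^1\bigl(-\psi'(v)\bigr)\mu(q<v)\,\ud v\le1-\frac2e+w .
\]
With $k$ the $\mu$-density of the absolutely continuous part of $\lambda$, we conclude that
\[
\|\nu\wedge\mu\|\le\int\min\{(1-q)k,1\}\,\ud\mu\le\frac1e+1-\frac2e+w .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:E}
Let $\mu$ be any target, and let $\tau_*:=H_V$ with $V=1-e^{-U}$. In every scenario and for every informed rule $\tau'$,
\[
|\nu_{\tau_*}-\mu|_\TV\le|\nu_{\tau'}-\mu|_\TV+\frac1e .
\]
If $\mu$ is attainable and no atom has mass above $\delta$, then the value of \eqref{eq:E} lies in $[1/e-2\delta,\,1/e]$. For atomless attainable targets it equals $1/e$.
\end{theorem}

\begin{proof}
The variable $V$ has density $1/(1-v)$ on $(0,1-1/e)$. Consider the measure
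\[
\chi:=\int_0^{1-1/e}\frac{\gamma_v\wedge(1-v)\pi_v}{1-v}\,\ud v ,
\]
which is carried by $(0,\rho)$. We have $\chi\le\nu_{\tau_*}$ by \eqref{eq:mix}, and $\chi\le\mu$ by Lemma~\ref{lem:br}(i). With $\varepsilon:=|\nu_{\tau'}-\mu|_\TV$, Proposition~\ref{prop:key} gives
\[
\|\nu_{\tau_*}\wedge\mu\|\ge\|\chi\|\ge\int_0^{1-1/e}\Bigl(1-\frac{\varepsilon}{1-v}\Bigr)\ud v=1-\frac1e-\varepsilon .
\]
This is the upper bound.

For the lower bound, take the hidden bracket scenario, in which the informed error is zero. By \eqref{eq:rank} and \eqref{eq:dom}, Lemma~\ref{lem:tv} applies with $q=\kappa$ and $w=2\delta$.
\end{proof}

The constant $1/e$ remains sharp within two narrower classes of default times.

\begin{proposition}\label{prop:lower}
Let $\mu$ be an atomless attainable target, and let $\eta:=\mu((r_0,\rho))$.
\begin{itemize}
\item[\textup{(i)}] There is a compatible scenario in which default occurs at a constant random barrier, independent of $R$, and every blind rule $\tau$ satisfies $|\nu_\tau-\mu|_\TV\ge1/e-\eta$. If $\eta=0$, then also $D_f(\nu_\tau\,\Vert\,\mu)\ge c_f$ for every $f$.
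\item[\textup{(ii)}] Suppose that $m^\mu=0$. For every blind rule $\tau$ and every $w\in(0,1)$ there is a compatible scenario in which $(\G_t)$ is the filtration of $R$ itself and $|\nu_\tau-\mu|_\TV\ge1/e-w$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), let $\zeta$ be the first time that $R$ falls to $b^-_{V^*}$. Since $H_{V^*}\le\zeta$, the scenario is compatible. The argument for \eqref{eq:dom} still applies to prices $x\le r_0$. Thus $\nu_\tau\le(1-q)\lambda$ on $(0,\rho)$ with $q:=\kappa1_{(0,r_0]}$, and $\mu(q<v)\le v+\eta$. Lemma~\ref{lem:tv} gives the first claim. If $\eta=0$, then $q=\kappa$ holds $\mu$-almost everywhere, and the proof of Theorem~\ref{thm:D}(ii) applies unchanged.

For (ii) we extract the hidden variable from the price path. Let $T$ be the Az\'ema--Yor time \cite{AY79} of the law
\[
\int_0^w\pi_u\,\ud u+(1-w)\pi_w .
\]
This law has scaled mean zero and is carried by $[b_w^-,b_w^+]$, so $T\le H_w$. As $\mu$ is atomless, the event $A:=\{R_T\in\{b_w^-,b_w^+\}\}$ has probability $1-w$, and $R_T$ has law $\pi_w$ given $A$.

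The law of $R_t$ has no atoms for $t>0$. Hence $T$ has a continuous distribution given $R_T=b_w^-$, and also given $R_T=b_w^+$. Applying the corresponding distribution function to $T$ yields a $\G_T$-measurable variable $\Xi$. Given $A$, it is uniform and independent of $R_T$. Put $\Xi:=0$ off $A$.

For $s\in[0,1)$ define
\[
V_s:=w+(1-w)\bigl((\Xi+s)\bmod1\bigr),\qquad
\zeta_s:=\begin{cases}H_{V_s}&\text{on }A,\\ T&\text{off }A.\end{cases}
\]
This is a stopping time of $R$. Started from $\pi_w$, the diffusion leaves bracket $u\ge w$ with law $\pi_u$. Therefore $R_{\zeta_s}\sim\int_0^1\pi_u\,\ud u=\mu$, and each $\zeta_s$ is compatible.

Now average over $s$. On every path $\zeta_s\le H_{V_s}$, and $V_s$ is uniform on $(w,1)$ as a function of $s$. So the averaged payoff law of $\tau$ is at most $(1-q)\lambda$ on $(0,\rho)$, where $q:=(\kappa-w)^+/(1-w)$. We have $\mu(q<v)\le v+w$. By Lemma~\ref{lem:tv} and convexity of the total variation distance, some $s$ has the required property.
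\end{proof}

\begin{remark}
Every diffusion admits atomless targets with $m^\mu=0$ and arbitrarily small $\eta$. To obtain one, mix a fixed atomless law compactly supported in $(r_0,\rho)$ with the uniform law on a short interval just below $r_0$.

The bound $1/e$ also does not rely on a sale at the instant of default. Let $\mu$ be atomless with $m^\mu=0$. Both ends of the brackets then move strictly with $v$, so $H_{w+(1-w)V^*}$ comes strictly after the informed sale at $H_{V^*}$. For this default time, the function $q$ of the last proof again gives the lower bound $1/e-w$.
\end{remark}

\begin{corollary}
Let $\mu$ be an atomless attainable target. Among the blind rules that attain $\mu$ when $\zeta=\infty$, the smallest worst-case total variation error over compatible scenarios is $1/2$. It is achieved by Skorokhod's embedding.
\end{corollary}

\begin{proof}
For such a rule $\lambda=\mu$ in \eqref{eq:dom}. So in the hidden bracket scenario the sale is completed with probability at most $\int(1-\kappa)\,\ud\mu=1/2$. Conversely, for total variation $\varphi(x)=(1-x)^+$, and Theorem~\ref{thm:D}(i) with $g\equiv1$ gives the bound $\int_0^1v\,\ud v=1/2$.
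\end{proof}

\section{Examples}\label{sec:ex}

We first evaluate $c_f$ for the divergences discussed in \cite{JS26} and for the reverse Kullback--Leibler divergence. Table~\ref{tab} collects the results. We then give two counterexamples.

\paragraph{Kullback--Leibler divergence}
The generator of $D_{\mathrm{KL}}(\nu\,\Vert\,\mu)$ is superlinear, so $c_f=\infty$. For the reverse divergence $D_{\mathrm{KL}}(\mu\,\Vert\,\nu)$ we have $\varphi(x)=-\ln x$. Hence
\[
J_f(g)=1-\int_0^1\ln g\,\ud v\ge1,
\]
with equality for $g\equiv1$. Skorokhod's embedding is therefore minimax for this divergence.

\paragraph{R\'enyi divergence and Hellinger distance}
For $\beta\in(0,1)$ take $f(x)=1-x^\beta+\beta(x-1)$, so that $\varphi(x)=1-x^\beta$. By H\"older's inequality,
\[
\int_0^1(1-v)^\beta g(v)^\beta\,\ud v\le\Bigl(\int_0^1(1-v)^{\beta/(1-\beta)}\,\ud v\Bigr)^{1-\beta}=(1-\beta)^{1-\beta}.
\]
Equality holds when $g$ is proportional to $(1-v)^{\beta/(1-\beta)}$. The R\'enyi divergence is $\frac1{\beta-1}\ln(1-D_f)$, so its minimax value is $-\ln(1-\beta)$. For $\beta=1/2$, $D_f$ is the squared Hellinger distance.

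\paragraph{Total variation distance}
The density $1/(1-v)$ on $(0,1-1/e)$ gives $J_f=1/e$, and Lemma~\ref{lem:tv} shows that this is optimal. For instance, let $R=B+2$ and let $\mu$ be uniform on $(0,4)$. Then $b_v^\pm=2\pm2v$. The minimax rule sells as soon as the price has moved by $2(1-e^{-U})$ in either direction. It gives up the outer fraction $1/e$ of the target and overbooks the rest.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Divergence & Optimal density $g(v)$ & Value of \eqref{eq:D}\\
\hline\hline
Total variation & $(1-v)^{-1}$ on $(0,1-1/e)$ & $1/e$\\
Squared Hellinger & $2(1-v)$ & $1-1/\sqrt2$\\
R\'enyi, $0<\beta<1$ & $(1-v)^{\beta/(1-\beta)}/(1-\beta)$ & $-\ln(1-\beta)$\\
Reverse Kullback--Leibler & $1$ & $1$\\
Any superlinear $f$ & -- & $\infty$\\
\hline
\end{tabular}
\caption{Minimax values, valid for every diffusion of Section~\ref{sec:embed} and every atomless attainable target.}\label{tab}
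\end{table}

\paragraph{The Az\'ema--Yor rule}
The rule that solves the problem for a known barrier can fail almost completely here.

\begin{example}
Let $\mu$ be atomless with $m^\mu=0$, and let $M$ be the running maximum of $R$. The Az\'ema--Yor time of $\mu$ is
\[
T:=\inf\{t\ge0:S(M_t)\ge\Psi(R_t)\},\qquad\Psi(x):=\frac{\int_{[x,\rho)}S\,\ud\mu}{\mu([x,\rho))},
\]
with $\Psi(x):=S(x)$ when the denominator vanishes. Fix $w\in(0,1)$, and define $T'$ and $\Psi'$ in the same way for $\mu':=w^{-1}\int_0^w\pi_u\,\ud u$. Let $\zeta:=T'$ if $V^*\le w$, and $\zeta:=H_{V^*}$ otherwise. Selling at $\zeta$ attains $\mu$, so this scenario is compatible.

Let $x$ lie in the convex hull $C$ of the support of $\mu'$. On $[x,\rho)$, the measure $\mu$ is the sum of $w\mu'$ and a non-zero measure carried by $(b_w^+,\rho)$. Since $\Psi'(x)\le S(b_w^+)$, it follows that $\Psi(x)>\Psi'(x)$. Both functions are continuous on $C$, and $R$ stays in $C$ up to $T'$. Hence
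\[
S(M_t)\le\Psi'(R_t)<\Psi(R_t)\qquad\text{for all }t\le T',
\]
so $T>T'$. The rule $T$ is therefore overtaken by default with probability at least $w$. Letting $w\uparrow1$ shows that its worst-case total variation error is $1$.
\end{example}

\paragraph{Prices with jumps}
Theorem~\ref{thm:E} does not extend to general price processes, and we can determine the constant that replaces $1/e$ in finite models. A \textit{finite model} is a positive process $X=(X_0,\dots,X_n)$ with finitely many paths.

In a scenario we now require that $X$ be adapted and that $\G_k$ be conditionally independent of $X$ given $(X_0,\dots,X_k)$. A sale at $\tau\le\zeta\wedge n$ pays $X_\tau$, and any other sale pays zero. The remaining definitions are unchanged.

Part (i) below is the symmetric game argument of competitive optimality \cite{BC80} and popular matchings \cite{KMN11}. The hidden coordinate in part (ii) is in the spirit of streaming lower bounds for matchings \cite{GKK12}.

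\begin{theorem}
\begin{itemize}
\item[\textup{(i)}] In a finite model, let $\mu$ be a law on $(0,\infty)$ that is compatible with some scenario. Then some blind rule $\tau$ satisfies $|\nu_\tau-\mu|_\TV\le1/2$ in all compatible scenarios.
\item[\textup{(ii)}] For every $\varepsilon>0$ there are a finite model and a law $\mu$ such that every blind rule $\tau$ satisfies $|\nu_\tau-\mu|_\TV\ge1/2-\varepsilon$ in some compatible scenario.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $\mathcal Q$ be the set of arrays $q_k=q_k(X_0,\dots,X_k)\ge0$ such that $\sum_kq_k=1$ on every path and $\E\sum_kq_k\delta_{X_k}=\mu$. This set is convex and compact. If an informed rule $\tau'$ attains $\mu$, then $q'_k:=\P(\tau'=k\mid X)$ belongs to $\mathcal Q$ by conditional independence. In particular, $\mathcal Q$ is non-empty.

The bilinear form $\Lambda(q,q'):=\E\sum_{k\le l}q_kq'_l$ satisfies $\Lambda(q,q)\ge1/2$ on $\mathcal Q$. By the minimax theorem, there is $q^*\in\mathcal Q$ with $\Lambda(q^*,q')\ge1/2$ for all $q'\in\mathcal Q$. Let $\tau$ be the blind rule with $\P(\tau=k\mid X)=q_k^*$. In a compatible scenario, $\tau$ and $\tau'$ are independent given $X$. Hence
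\[
\P(\tau\le\zeta)\ge\P(\tau\le\tau')=\Lambda(q^*,q')\ge1/2 .
\]
Since $X_\tau\sim\mu$, the law of the completed sales lies below $\mu$, and (i) follows.

For (ii), fix integers $K\ge2$ and $N\ge1$. Independently for $j=1,\dots,N$, draw $\xi_j$ uniformly from $\{1,\dots,K\}$, and define bits $Y_j^k$ for $k=1,\dots,K$ as follows:
\begin{itemize}
\item $Y_j^k=1$ if $\xi_j>k$;
\item $Y_j^k=0$ if $\xi_j<k$;
\item if $\xi_j=k$, then $Y_j^k=1$ with probability $(K-k)/(K-1)$.
\end{itemize}
Then $\P(Y_j^k=1)=(K-k)/(K-1)$. The event $\{\xi_j=k\}$ is independent of $Y_j^k$, and hence of the vector $Y^k:=(Y_1^k,\dots,Y_N^k)$.

Let $X_0$ be constant, let $X_1$ encode all these variables, and let $X_{k+1}$ encode the pair $(k,Y^k)$. Use distinct positive prices for distinct codes and dates. Let $\mu$ be the average of the laws of $X_2,\dots,X_{K+1}$. For each $j$, the time $\zeta_j:=\xi_j+1$ is a stopping time of $X$. By the independence just noted, $X_{\zeta_j}\sim\mu$, so $\zeta_j$ is compatible.

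Let $A_j$ be the set of prices encoding a pair $(k,y)$ with $y_j=1$. Then
\[
\mu(A_j)=\frac1K\sum_{k=1}^K\frac{K-k}{K-1}=\frac12 .
\]
Consider a sale at date $k+1\le\zeta_j$, with $k\ge1$, at a price outside $A_j$. It requires $\xi_j\ge k$ and $Y_j^k=0$, and hence $\xi_j=k$. So in scenario $j$ every blind rule satisfies
\[
\|\nu_\tau\wedge\mu\|\le\frac12+\P(\tau=\xi_j+1).
\]
Let $F_k$ be the fraction of indices $j$ with $\xi_j=k$. The blind rule does not depend on $j$, so
\[
\frac1N\sum_{j=1}^N\P(\tau=\xi_j+1)\le\E\max_kF_k\le\frac1K+\Bigl(\sum_k\operatorname{Var}F_k\Bigr)^{1/2}\le\frac1K+\frac1{\sqrt N}.
\]
Thus some scenario $j$ has $|\nu_\tau-\mu|_\TV\ge1/2-1/K-N^{-1/2}$. It remains to take $K$ and $N$ large.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined how much of the attainability theory of \cite{JS26} survives when the default mechanism is unknown and nothing is recovered at default. For atomless attainable targets, exact attainment cannot be guaranteed, and the unavoidable $f$-divergence is the universal constant $c_f$. Random bracket orders match this bound. In total variation, a single such rule stays within $1/e$ of the informed optimum for every default time and every target without mass at zero.

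Two values remain undetermined. For attainable targets with atoms we have located the total variation value only up to twice the largest atom. When default is restricted to constant random barriers, we know the sharp worst case over targets in total variation, but not the value for an individual target with mass above the initial price.

\appendix
\section{Proof of Lemma~\ref{lem:br}}\label{app}

\begin{proof}
Let $M^-:=\int_{(0,r_0)}|S|\,\ud\mu$ and $M^+:=\int_{(r_0,\rho)}S\,\ud\mu$, so that $m^\mu=M^+-M^-$. For $t>0$ define
\begin{align*}
b^+(t)&:=\inf\Bigl\{x\in(r_0,\rho):\int_{(r_0,x]}S\,\ud\mu\ge t\Bigr\},&\inf\emptyset&:=\rho,\\
b^-(t)&:=\sup\Bigl\{x\in(0,r_0):\int_{[x,r_0)}|S|\,\ud\mu\ge t\Bigr\},&\sup\emptyset&:=0 .
\end{align*}
Then $b^-(t)<r_0<b^+(t)$, and these brackets increase with $t$.

The map $b^\pm$ is a quantile function. It sends Lebesgue measure on $(0,M^\pm)$ to the measure $|S|\,\ud\mu$ on the corresponding side of $r_0$. For $t>M^+$ we have $b^+(t)=\rho$, and for $t>M^-$ we have $b^-(t)=0$. With the convention $1/\infty=0$, put
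\[
\mu_t:=\mu(\{r_0\})\delta_{r_0}+\int_0^t\Bigl(\frac{\delta_{b^-(s)}}{|S(b^-(s))|}+\frac{\delta_{b^+(s)}}{S(b^+(s))}\Bigr)\ud s .
\]
On $(0,\rho)$, the measures $\mu_t$ increase to $\mu$. Values $s>t$ add no mass inside $(b^-(t),b^+(t))$, so $\mu_t=\mu$ on that interval.

The function $t\mapsto\|\mu_t\|$ is finite and absolutely continuous, with derivative at least $1/|S(0)|$. Let $t(v)$ be its inverse, defined for $v>\mu(\{r_0\})$. For these $v$ put $b_v^\pm:=b^\pm(t(v))$, and for the remaining $v$ use the degenerate bracket. The integrand in $\mu_t$, divided by its total mass, is the exit law of $(b^-(s),b^+(s))$. A change of variables therefore gives
\[
\int_0^v\pi_u\,\ud u=\mu_{t(v)},\qquad v>\mu(\{r_0\}).
\]
This proves (ii), which is trivial for degenerate brackets, and the inequality in (i).

If $\mu$ is attainable, then either $M^+=M^-$, or $M^+<M^-$ and $1/S(\rho)=0$. In both cases $\mu_{M^-}$ has no mass at $0$ or $\rho$ and equals $\mu$. This gives the equality in (i).

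Finally, if $m^\mu\ge0$, then $\|\mu_{M^+}\|\ge1$, so $b_v^+<\rho$ for all $v<1$. If $S(\rho)=\infty$, then $R$ reaches every level $b_v^-$ almost surely. In either case $H_v$ is almost surely finite.
\end{proof}

\end{document}
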